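# On the Success Probability of Randomized Methods for Minimizing a Convex Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchowitz (2018) showed that a randomized algorithm making $c\sqrt\kappa$ gradient queries minimizes a $d$-dimensional quadratic of condition number $\kappa$ to constant accuracy with probability at most $e^{-d^{c}}$, provided that $d$ is sufficiently large. We determine how far this bound can be improved. Let $p_\star$ be the best worst-case probability of reaching error $\epsilon$ with $T$ gradient queries, and set $\eta=\epsilon\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^T$. For every $\kappa>1$, $\epsilon>0$ and $1\le T<d$, we prove
$$\big(\eta\,e^{-3\eta^{1/3}}\big)^{d}\ \le\ p_\star\ \le\ (16d/T)^{2T}\,\eta^{\,d-T}.$$
Thus $p_\star^{1/d}\sim\eta$ for small $\eta$ in high dimension, including the constant. Equivalently, one gradient query is worth $d\log_2\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ bits of advice from an adviser who knows the whole instance. In particular, Simchowitz's theorem holds with probability bound $e^{-d/3}$ as soon as $d\ge3\sqrt\kappa$, and both orders are optimal.

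The deformed Wigner model cannot give such a bound. We use a determinant-weighted distribution on a matrix interval, and show that the law of any $T$ adaptive queries to it is dominated pointwise by an explicit multiple of their law under a random matrix of rank $T$. The matching algorithm is gradient descent from a random point with randomly shifted Chebyshev step sizes.

## 1 Introduction

Consider minimizing $f(x)=\frac12(x-x_\star)^\top A(x-x_\star)$ on $\mathbb R^d$ from gradient queries, where $I\preceq A\preceq\kappa I$ and $\|x_\star\|\le1$. Set
$$g:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$
which is about $2/\sqrt\kappa$ for large $\kappa$. After $T$ queries, the Chebyshev iteration has error at most $1/\cosh(Tg)\le2e^{-Tg}$. Nemirovski and Yudin (1983) showed that its query complexity has the optimal order among deterministic methods.

Simchowitz (2018) proved an $\Omega(\sqrt\kappa)$ lower bound for randomized methods. His theorem also says that an algorithm with too few queries almost never succeeds: the probability is at most $e^{-d^{c}}$. It requires $d$ to exceed a threshold which he shows to be polynomial in $\kappa$ under a conjecture.

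The size of this probability matters because an algorithm can guess $S$ bits of side information with probability $2^{-S}$. Its logarithm therefore measures how much help the lower bound can withstand, whether that help is a warm start, a compressed preconditioner, or a message from someone who has solved the problem. One might hope that advice and queries reinforce each other. A few bits could settle the few directions in which gradient methods are slow, and the queries could handle the rest. We show that this does happen on Simchowitz's instance, but that it does not happen in the worst case.

- **Success probability.** Beating the error $e^{-Tg}$ by a large factor $R$ is possible with probability $((1+o(1))/R)^d$, and no more.
- **Advice.** With $S$ bits of arbitrary advice and $T$ queries, the optimal error is of order $2^{-S/d}e^{-Tg}$.

These two statements are for large $d$. The underlying bounds are explicit and hold whenever $d>T$.

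### 1.1 Proof Ideas and Organization

Suppose that $A$ had rank $T$. Then no query would reveal the component of $x_\star$ in the $(d-T)$-dimensional kernel. The algorithm would have to guess it, and would succeed with probability about $\epsilon^{d-T}$.

We construct a distribution on matrices with spectrum in $[1,\kappa]$ under which no transcript of $T$ queries is more than about $e^{gT(d-T)}$ times as likely as under a rank-$T$ distribution. Multiplying the two estimates gives the theorem. Because the comparison is pointwise, it applies to exponentially rare events, and adaptivity costs nothing.

Our distribution has density proportional to $\det(A)^{-(d-T+1)}$. The exponent is chosen so that, given $T$ columns, the inverse of the remaining Schur complement is uniformly distributed. The likelihood of a transcript is then a volume, which we bound by the density of a reweighted singular Wishart matrix. What remains is a ratio of normalizing constants. It is governed by the fact that, if $\theta$ has the arcsine law on $[1,\kappa]$, then $\mathbb E\log|1-\lambda/\theta|=-g$ for every $\lambda\in[1,\kappa]$. The same fact drives the matching algorithm.

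**Organization:** Section 2 states the results and discusses earlier work. Section 3 defines the hard distribution and derives the main theorem from three ingredients, which are proved in Sections 4 and 5. Section 6 analyzes the algorithms.

### 1.2 Notation

We equip the space $\mathbb S^k$ of real symmetric $k\times k$ matrices with Lebesgue measure on the upper-triangular entries. We write $\omega_k$ for the volume of the unit ball in $\mathbb R^k$, $\Delta(x)=\prod_{i<j}(x_j-x_i)$ for the Vandermonde determinant, and $C_k$ for the Chebyshev polynomial with $C_k(\cos\phi)=\cos k\phi$. Logarithms are natural unless a base is shown.

Put $c=\cosh g=\frac{\kappa+1}{\kappa-1}$ and $h=\frac{\kappa-1}2$. The map $u(\lambda)=c-\lambda/h$ sends $[1,\kappa]$ onto $[-1,1]$ and $0$ to $c$. For $z\in\mathbb C$, define $G(z)\ge0$ by $\cosh G(z)=\frac12(|z-1|+|z+1|)$. Thus $G=0$ on $[-1,1]$, and $G(\cosh s)=s$ for $s\ge0$. We use the classical identities
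$$\frac1\pi\int_0^\pi\log|z-\cos\phi|\,d\phi=G(z)-\log2,\qquad \frac1\pi\int_0^\pi\log\sin\phi\,d\phi=-\log 2. \tag{1}$$

## 2 Main Results

**Definition 2.1 (Query model).** An *instance* is a pair $(A,x_\star)$ with $I\preceq A\preceq\kappa I$ and $\|x_\star\|\le1$. A *$T$-query algorithm* uses a random seed to choose points $x_1,\dots,x_T$ adaptively. It receives $f(x_t)$ and $\nabla f(x_t)=A(x_t-x_\star)$ exactly, and outputs $\widehat x$. Its decisions are arbitrary Borel functions of the seed and the previous responses. Define
$$p_\star:=\sup_{\mathsf{Alg}}\ \inf_{(A,x_\star)}\ \mathbb P\big[\|\widehat x-x_\star\|\le\epsilon\big],\qquad \eta:=\epsilon\,e^{Tg}.$$

**Remark 2.1.** In the model of Simchowitz (2018), the algorithm is given $b=Ax_\star$ and makes queries $v\mapsto Av$. Since $b=-\nabla f(0)$ and $Av=\nabla f(v)+b$, one extra query simulates that model in ours. Also, $\|\widehat x-x_\star\|\le\epsilon\|x_\star\|$ implies $\|\widehat x-x_\star\|\le\epsilon$, so our hardness results apply to relative error.

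**Theorem 2.1 (Main Theorem: Hardness).** Let $\kappa>1$ and $1\le T<d$. There is a distribution over instances such that, for every $T$-query algorithm and every $\epsilon>0$,
$$\mathbb P\big[\|\widehat x-x_\star\|\le\epsilon\big]\ \le\ \Big(\frac{16d}{T}\Big)^{2T}\eta^{\,d-T}.$$

**Theorem 2.2 (Matching Algorithms).** For all $d,T\ge1$, $\kappa>1$ and $\epsilon>0$,
$$p_\star\ \ge\ \max\Big\{\Big(\frac{\eta}{2+\eta}\Big)^d,\ \big(\eta\,e^{-3\eta^{1/3}}\big)^d\Big\}.$$

Together, the two theorems give the exponent of the success probability.

**Corollary 2.3 (The exponent).**

(a) If $d\ge10T$ and $\eta\le1$, then $(\eta/3)^d\le p_\star\le(3.1\,\eta)^{d-T}$.

(b) Along any sequence of parameters with $\eta\to0$ and $T\log(1/\eta)=o(d)$,
$$p_\star^{1/d}=(1+o(1))\,\epsilon\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^T.$$

The constant in (b) is not the one obtained by running the Chebyshev iteration and then guessing within its error ball. That gives $\epsilon\cosh(Tg)$, which is smaller by a factor approaching $2$ when $Tg$ is large.

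Next, suppose that an adviser sees $(A,x_\star)$ and the seed, and sends the algorithm $S$ bits. Let $S_\star$ be the least $S$ for which $T$ queries suffice to reach error $\epsilon$ with probability at least $1/2$ on every instance.

**Corollary 2.4 (The value of a gradient in bits).** We have $-1\le S_\star-\log_2(1/p_\star)\le2$. In the regime of Corollary 2.3(b),
$$\frac{S_\star}d=\log_2\frac1\epsilon-T\log_2\frac{\sqrt\kappa+1}{\sqrt\kappa-1}+o(1).$$

The two conclusions of Simchowitz (2018) now take the following form.

**Corollary 2.5 (Condition-dependent and condition-free bounds).**

(a) Let $\kappa\ge16$ and $d\ge3\sqrt\kappa$. There is a distribution over $(A,b)$ with $\operatorname{cond}(A)\le\kappa$ on which every algorithm that is given $b$ and at most $\sqrt\kappa/4-1$ products with $A$ satisfies
$$\mathbb P\big[\|\widehat x-x_\star\|\le\|x_\star\|/10\big]\le e^{-d/3}.$$

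(b) Let $1\le T<d$, and consider quadratics with $0\prec A\preceq LI$ and $\|x_\star\|\le1$. On some distribution, every $T$-query algorithm satisfies
$$\mathbb P[f(\widehat x)\le\delta L]\le(16d/T)^{2T}(134\,T^2\delta)^{(d-T)/2}.$$
If $T^2\delta\le2$, some algorithm achieves $f(\widehat x)\le\delta L$ with probability at least $(T^2\delta/8)^{d/2}$ on every such quadratic.

In (a), the dimension has the optimal order because $d$ products reveal $A$. The exponent has the optimal order by Theorem 2.2.

Our last result explains why a new hard distribution is needed. A matrix with few small eigenvalues is much easier for a lucky algorithm.

**Proposition 2.6 (Few small eigenvalues).** Let $0<\tau<L$, $1\le k\le d$ and $0<\epsilon\le1$, and let
$$T\ge\tfrac12\sqrt{L/\tau}\,\log\big(8\sqrt{d/k}/\epsilon\big).$$
There is a $T$-query algorithm which reaches error $\epsilon$ with probability at least $\frac12(\epsilon/8)^k$ whenever $0\prec A\preceq LI$, $\|x_\star\|\le1$, and $A$ has at most $k$ eigenvalues below $\tau$.

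**Remark 2.2 (The deformed Wigner instance).** In Simchowitz's instance $L=\Theta(1)$. By the semicircle law, the fraction of eigenvalues below $\tau$ is $O(\tau^{3/2})$ as $d\to\infty$. Fix $\epsilon$ and $c_1>0$, and let $\tau$ be a large multiple of $\kappa^{-1}\log^2\kappa$. From $\|b\|$, one can guess $\|x_\star\|$ within a factor of two with probability $\Omega(1/\log\kappa)$. Proposition 2.6 then shows that $c_1\sqrt\kappa$ queries reach relative error $\epsilon$ with probability at least $\exp(-O(d\kappa^{-3/2}\log^3\kappa))$, for large $\kappa$ and sufficiently large $d$. So no analysis of that instance can yield Corollary 2.5(a).

**Remark 2.3 (What remains open).** For constant $\eta\le1$, we determine $d^{-1}\log p_\star$ only up to a bounded additive term. We do not determine it in the window $1<\eta<2$, above which the Chebyshev iteration always succeeds. We have not optimized the prefactor in Theorem 2.1, which matters when $T$ is close to $d$.

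### 2.1 Related Work

**Randomized lower bounds for quadratics:** Simchowitz (2018), building on Simchowitz, El Alaoui and Recht (2018), is the closest work concerned with small success probabilities. Later work improved the dependence on accuracy and dimension at constant success probability. Braverman, Hazan, Simchowitz and Woodworth (2020) proved lower bounds linear in $d$ using Wishart matrices. Dereziński, Epperly and Meyer (2026) extended the block Krylov reduction of Chewi et al. (2024) to prove a lower bound of $(\frac14-o(1))\sqrt\kappa\log(1/\epsilon)$ products in high dimension. Shamir (2026) obtained the same order in dimension $O(T^2)$, and Chen et al. (2026) extended his argument to general spectral sets. Augustino et al. (2026) proved $\Omega(\min\{\sqrt\kappa,d\})$ at constant accuracy, even for quantum algorithms. None of these results identifies the exponent of the success probability.

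**Random matrix techniques:** Conditioning on the queries through a Schur complement is an idea of Braverman et al. (2020). Sun, Woodruff, Yang and Zhang (2021) used rotation invariance to remove adaptivity when comparing random matrices of different ranks. We use both ideas. The new ingredient is the pointwise comparison of a well-conditioned ensemble with a rank-$T$ ensemble, with the sharp exponential rate.

**Potential theory and random step sizes:** The role of (1) in matrix iterations is classical; see Driscoll, Toh and Trefethen (1998). Kalousek (2017) and Altschuler and Parrilo (2024) used the equalizing property of the arcsine law to accelerate gradient descent with random step sizes. Theorem 2.2 applies that property to the volume of the set of successful starting points.

## 3 Proof Roadmap

Fix $1\le T<d$ and put $n=d-T$. Let $\pi_1$ be the probability measure
$$\pi_1(dA)=Z^{-1}\det(A)^{-(n+1)}\,\mathbf 1\{I\preceq A\preceq\kappa I\}\,dA\qquad\text{on }\mathbb S^d.$$
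The hard instance has $A\sim\pi_1$, with $x_\star$ independent of $A$ and uniform in the unit ball.

For $\lambda\in[1,\kappa]^n$, define
$$J=\int_{[1,\kappa]^T}\frac{|\Delta(\theta)|}{\prod_i\theta_i}\,d\theta,\qquad J(\lambda)=\int_{[1,\kappa]^T}\frac{|\Delta(\theta)|}{\prod_i\theta_i}\prod_{i=1}^T\prod_{j=1}^n\Big|1-\frac{\lambda_j}{\theta_i}\Big|\,d\theta .$$
The first ingredient compares $\pi_1$ with a singular ensemble under nonadaptive queries.

**Proposition 3.1 (Comparison with rank $T$).** There are a probability measure $\pi_0$ on positive semidefinite $d\times d$ matrices of rank $T$, and a number
$$K\le\binom dT\sup_{\lambda\in[1,\kappa]^n}\frac{J}{J(\lambda)},$$
such that for every $V\in\mathbb R^{d\times T}$, the law of $AV$ under $\pi_1$ is at most $K$ times its law under $\pi_0$.

The second ingredient bounds $K$.

**Proposition 3.2.** For every $\lambda\in[1,\kappa]^n$, we have $J/J(\lambda)\le12^T\big(1+\frac14\log\kappa\big)e^{Tng}$.

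The third shows that such comparisons survive adaptivity.

**Lemma 3.3.** Let $P,Q$ be finite Borel measures on $\mathbb S^d$. Suppose that for every $V\in\mathbb R^{d\times T}$, the image of $P$ under $A\mapsto AV$ is at most the image of $Q$. Then the same holds for the map $A\mapsto(Av_1,\dots,Av_T)$, whenever each $v_t$ is a Borel function of $Av_1,\dots,Av_{t-1}$.

*Proof of Theorem 2.1.* Fix the seed and $x_\star$, and put $v_t=x_t-x_\star$. The responses are $Av_t$ and $\frac12v_t^\top Av_t$, so they are defined for singular $A$ as well. Success is a function of $(Av_1,\dots,Av_T)$. Apply Lemma 3.3 with $P=\pi_1$ and $Q=K\pi_0$, and average over the seed and $x_\star$. This gives
$$\mathbb P_{\pi_1}[\|\widehat x-x_\star\|\le\epsilon]\le K\,\mathbb P_{\pi_0}[\|\widehat x-x_\star\|\le\epsilon].$$

Now fix the seed and a matrix $A$ of rank $T$. Write $x_\star=y+z$ with $y\in\operatorname{range}A$ and $z\in\ker A$. The output depends on $x_\star$ only through $y$. For each $y$ in the $T$-dimensional unit ball, success therefore confines $z$ to an $n$-dimensional ball of radius $\epsilon$. Hence
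$$\mathbb P_{\pi_0}[\|\widehat x-x_\star\|\le\epsilon]\le\frac{\omega_T\omega_n}{\omega_d}\epsilon^n\le\Big(\frac dT\Big)^{T/2}\Big(\frac dn\Big)^{n/2}\epsilon^n\le\Big(\frac{ed}T\Big)^{T/2}\epsilon^n. \tag{2}$$
The middle inequality holds because the unit ball contains the product of balls of radii $\sqrt{T/d}$ and $\sqrt{n/d}$. By Propositions 3.1 and 3.2 and $\binom dT\le(ed/T)^T$,
$$\mathbb P_{\pi_1}[\|\widehat x-x_\star\|\le\epsilon]\le12^T\Big(\frac{ed}T\Big)^{3T/2}\big(1+\tfrac14\log\kappa\big)\,\eta^n. \tag{3}$$

It remains to remove the logarithm. If $g\ge1/d$, then $\sqrt\kappa=\coth(g/2)\le1+2d$, so
$$1+\tfrac14\log\kappa\le1+\tfrac12\log(1+2d)\le\sqrt{ed}\le(ed/T)^{T/2}.$$
If $g<1/d$, use the distribution for the smaller condition number whose value of $g$ is $1/d$. This increases $\eta^n$ by a factor of at most $e^T$. In both cases the prefactor is at most $(12e)^T(ed/T)^{2T}\le(16d/T)^{2T}$. ∎

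**Remark 3.1 (Residual error).** The same bound holds for the event $\|A\widehat x-b\|\le\epsilon\|b\|$ when the algorithm is given $b$ and $T-1$ products. Draw $b$ uniformly from the unit ball, independently of $A$, and count $A\widehat x$ as the last product. Under $\pi_0$, success forces the projection of $b$ onto $\ker A$ to have norm at most $\epsilon$, so the bound in (2) applies.

*Proof of Corollary 2.3.* The function $s\mapsto(16s)^{2/(s-1)}$ decreases for $s>1$ and is below $3.1$ at $s=10$. Taking $s=d/T$ gives the upper bound in (a). Under the hypotheses of (b), each of $(16d/T)^{2T/d}$, $\eta^{-T/d}$ and $e^{-3\eta^{1/3}}$ tends to $1$. The lower bounds come from Theorem 2.2. ∎

*Proof of Corollary 2.4.* Guessing the advice gives $p_\star\ge2^{-S_\star-1}$. Conversely, take an algorithm with worst-case success probability $p\ge p_\star/2$. Draw $2^S$ independent seeds for it, where $S=\lceil\log_2(1/p)\rceil$. With probability at least $1-1/e$, one of them succeeds, and the adviser sends its index. ∎

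*Proof of Corollary 2.5.* For (a), take $T=\lfloor\sqrt\kappa/4\rfloor$ and use Remark 2.1. We have $d\ge10T$ and $Tg\le2T/(\sqrt\kappa-1)\le2/3$. The bound of Theorem 2.1 is then at most $(0.31\,e^{2/3})^{0.9d}\le e^{-d/3}$.

For (b), choose $\kappa$ so that $g=1/T$, which gives $\kappa\le9T^2$. Rescale the hard matrices by $L/\kappa$. Then $f(\widehat x)\le\delta L$ implies $\|\widehat x-x_\star\|^2\le2\kappa\delta$, so Theorem 2.1 applies with $\eta^2=2e^2\kappa\delta\le134\,T^2\delta$.

For the algorithm, let $s^2=T^2\delta/2\le1$. A uniform point of the ball of radius $1+s$ is within distance $s$ of $x_\star$ with probability at least $(s/2)^d$. From such a point, $T$ steps of Nesterov's accelerated method give $f(\widehat x)\le2Ls^2/T^2=\delta L$ (Beck and Teboulle, 2009, Theorem 4.4). ∎

## 4 Comparison with a Singular Ensemble: Proof of Proposition 3.1 and Lemma 3.3

We use three standard facts from Muirhead (1982, Chapters 2 and 3). Write $\gamma_k=\prod_{j=1}^k\Gamma(j/2)$.

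- **Jacobians.** On $\mathbb S^k$, the map $X\mapsto MXM^\top$ has Jacobian $|\det M|^{k+1}$, and the map $X\mapsto X^{-1}$ has Jacobian $|\det X|^{-(k+1)}$.
- **Weyl's formula.** For a nonnegative symmetric function $\psi$ of the eigenvalues,
$$\int_{\mathbb S^k}\psi\,dX=w_k\int_{\mathbb R^k}\psi(x)|\Delta(x)|\,dx,\qquad w_k=\frac{\pi^{k(k+1)/4}}{k!\,\gamma_k}.$$
- **Wishart density.** If $X\in\mathbb R^{m\times T}$ is standard Gaussian and $m\ge T$, then $\Theta=X^\top X$ has density
$$\frac{\det(\Theta)^{(m-T-1)/2}e^{-\operatorname{tr}\Theta/2}}{2^{mT/2}\,\Gamma_T(m/2)},\qquad \Gamma_T(m/2)=\pi^{T(T-1)/4}\frac{\gamma_m}{\gamma_{m-T}}.$$

### 4.1 The density of $T$ columns

Write
$$A=\begin{pmatrix}H&B^\top\\B&D\end{pmatrix},\qquad H\in\mathbb S^T,\qquad M=H^2+B^\top B.$$
Let $\theta_1,\dots,\theta_T$ be the eigenvalues of $H^{-1}M$. On the support of $\pi_1$ we have $A\preceq A^2\preceq\kappa A$. Taking top-left blocks gives $H\preceq M\preceq\kappa H$, so every $\theta_i$ lies in $[1,\kappa]$.

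To find the marginal density $p_1(H,B)$, change variables from $D$ to $R=(D-BH^{-1}B^\top)^{-1}\in\mathbb S^n$. Since $\det A=\det H/\det R$, the Jacobian cancels the dependence of the density on $R$. Thus
$$p_1(H,B)=Z^{-1}\det(H)^{-(n+1)}\operatorname{vol}\{R: I\preceq A\preceq\kappa I\}.$$

We now bound this volume. Block inversion gives
$$A^{-1}=\begin{pmatrix}H^{-1}&0\\0&0\end{pmatrix}+FRF^\top,\qquad F=\begin{pmatrix}-H^{-1}B^\top\\I_n\end{pmatrix}.$$
Put $\Sigma=F^\top F$ and $O=F\Sigma^{-1/2}$. The columns of $O$ are orthonormal, so $O^\top A^{-1}O$ lies in
$$\mathcal Y_n=\{Y\in\mathbb S^n:\kappa^{-1}I\preceq Y\preceq I\}.$$
Moreover, $O^\top A^{-1}O$ equals $\Sigma^{1/2}R\,\Sigma^{1/2}$ plus a matrix depending only on $(H,B)$. The admissible $R$ therefore have volume at most $\det(\Sigma)^{-(n+1)/2}\operatorname{vol}\mathcal Y_n$. Since
$$\det\Sigma=\det(I_n+BH^{-2}B^\top)=\det M/\det(H)^2,$$
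we obtain
$$p_1(H,B)\le q(H,B):=\frac{\operatorname{vol}\mathcal Y_n}Z\,\det(H)^{-\frac{n+1}2}\prod_{i=1}^T\theta_i^{-\frac{n+1}2}\,\mathbf 1\{H\succ0,\ \theta\in[1,\kappa]^T\}. \tag{4}$$

### 4.2 The dominating ensemble

Let $X\in\mathbb R^{d\times T}$ be standard Gaussian, with top block $X_1\in\mathbb R^{T\times T}$ and bottom block $X_2$. The matrix $W=XX^\top$ has rank $T$ and an orthogonally invariant law. Its first $T$ columns consist of $H=X_1X_1^\top$ and $B=X_2X_1^\top$. Since
$$W=\begin{pmatrix}H\\B\end{pmatrix}H^{-1}\begin{pmatrix}H\\B\end{pmatrix}^{\!\top},$$
its nonzero eigenvalues are the eigenvalues $\theta_i$ of $H^{-1}(H^2+B^\top B)$.

The matrix $H$ is Wishart with $T$ degrees of freedom. Given $H$, the rows of $B$ are independent $\mathcal N(0,H)$ vectors. Since $\operatorname{tr}H+\operatorname{tr}(BH^{-1}B^\top)=\sum_i\theta_i$, the pair $(H,B)$ has density
$$\frac{\det(H)^{-(n+1)/2}\,e^{-\sum_i\theta_i/2}}{2^{dT/2}\,\pi^{nT/2}\,\Gamma_T(T/2)}. \tag{5}$$

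The ratio of $q$ to (5) is a bounded symmetric function of $\theta$ alone. Reweighting the law of $W$ by this ratio gives a finite, orthogonally invariant measure on positive semidefinite matrices of rank $T$, under which the first $T$ columns have density $q$. Let $K$ be its total mass and $\pi_0$ its normalization.

Inequality (4) is the required comparison for $V=(e_1,\dots,e_T)$. Since $\pi_0$ and $\pi_1$ are both orthogonally invariant, it holds for every $V$ with orthonormal columns. Any other $V$ can be written as $UN$, where $U\in\mathbb R^{d\times T}$ has orthonormal columns. Then $AV$ is a function of $AU$, so the comparison holds for all $V$.

### 4.3 The total mass

The nonzero eigenvalues of $W$ are also the eigenvalues of $X^\top X$, which is Wishart with $d$ degrees of freedom. Integrating the ratio of $q$ to (5) against that density gives
$$K=\frac{\operatorname{vol}\mathcal Y_n}Z\,\pi^{nT/2}\,\frac{\Gamma_T(T/2)}{\Gamma_T(d/2)}\int_{I\preceq\Theta\preceq\kappa I}\frac{d\Theta}{\det\Theta}=\frac{\operatorname{vol}\mathcal Y_n}Z\,\pi^{nT/2}\,\frac{\gamma_T\gamma_n}{\gamma_d}\,w_TJ. \tag{6}$$

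To bound $Z$, substitute $Y=A^{-1}$ and apply Weyl's formula:
$$Z=\int_{\mathcal Y_d}\det(Y)^{-T}dY=w_d\int_{[1/\kappa,1]^d}|\Delta(z)|\prod_{l=1}^dz_l^{-T}\,dz.$$
Split $z=(x,y)$ into $T$ and $n$ coordinates. The integrand becomes
$$|\Delta(y)|\cdot|\Delta(x)|\prod_ix_i^{-T}\cdot\prod_{i,j}|1-x_i/y_j|.$$
Under $\theta_i=1/x_i$, the measure $|\Delta(x)|\prod_ix_i^{-T}dx$ becomes $|\Delta(\theta)|\prod_i\theta_i^{-1}d\theta$. The integral over $x$ is therefore $J(\lambda)$, with $\lambda_j=1/y_j$. Integrating over $y$ gives
$$Z\ge\frac{w_d}{w_n}\operatorname{vol}\mathcal Y_n\cdot\inf_\lambda J(\lambda).$$
Finally,
$$\frac{w_Tw_n}{w_d}=\binom dT\pi^{-nT/2}\frac{\gamma_d}{\gamma_T\gamma_n}.$$
Substituting the last two displays into (6) proves Proposition 3.1. ∎

### 4.4 Proof of Lemma 3.3

We use induction on $T$. For $T=0$, both hypothesis and conclusion say that $P$ has no more total mass than $Q$.

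For $T\ge1$, the first query $v_1$ is fixed. Let $m$ be the image of $P+Q$ under $A\mapsto Av_1$. Disintegrate $P=\int P_w\,dm(w)$ and $Q=\int Q_w\,dm(w)$ into finite measures concentrated on $\{Av_1=w\}$.

Fix $V'\in\mathbb R^{d\times(T-1)}$ and a nonnegative continuous function $\psi$ of compact support. The hypothesis for $V=(v_1,V')$, tested against $\mathbf 1\{Av_1\in E\}\,\psi(AV')$ for all Borel sets $E$, gives
$$\int\psi(AV')\,dP_w\le\int\psi(AV')\,dQ_w\qquad\text{for $m$-almost every }w.$$
Outside a single null set, this holds for all rational $V'$ and all $\psi$ in a countable uniformly dense family. By dominated convergence, it then holds for all $V'$ and $\psi$.

Thus, for almost every $w$, the pair $(P_w,Q_w)$ satisfies the hypothesis with $T-1$ queries. Apply the induction hypothesis to the strategy that follows the response $w$, and integrate over $w$. ∎

## 5 Bounding the Likelihood Ratio: Proof of Proposition 3.2

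We compare both integrals with
$$\Lambda:=h^{T(T-1)/2}\,2^{-T^2/2}\,T^{T/2}\,e^{-Tg}.$$

**Lower bound on $J(\lambda)$.** Substitute $\theta_i=h(c-\cos\phi_i)$ and put $u_j=u(\lambda_j)\in[-1,1]$. Then $J(\lambda)=h^{T(T-1)/2}\int_{[0,\pi]^T}\Psi(\phi)\,d\phi$, where
$$\Psi(\phi)=|\Delta(\cos\phi)|\ \prod_i\frac{\sin\phi_i}{c-\cos\phi_i}\ \prod_{i,j}\frac{|u_j-\cos\phi_i|}{c-\cos\phi_i}.$$
Let $\phi_1,\dots,\phi_T$ be independent, with $\phi_i$ uniform on $[(i-1)\pi/T,\,i\pi/T]$. Restrict the integral to the $T!$ coordinate permutations of this box. By symmetry and Jensen's inequality,
$$\int\Psi\,d\phi\ \ge\ T!\,(\pi/T)^T\,\mathbb E\Psi\ \ge\ (\pi/e)^T\exp(\mathbb E\log\Psi).$$

The average of the laws of the $\phi_i$ is uniform on $[0,\pi]$. By (1), the second and third factors of $\Psi$ contribute exactly $-Tg$ and $-Tng$ to $\mathbb E\log\Psi$.

For the first factor, let $\phi'$ be an independent copy of $\phi$. Again by (1),
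$$\sum_{i,l=1}^T\mathbb E\log|\cos\phi_i-\cos\phi'_l|=-T^2\log2.$$
Each diagonal term is at most $\mathbb E\log|\phi_i-\phi_i'|=\log(\pi/T)-\frac32$. The off-diagonal terms sum to $2\,\mathbb E\log|\Delta(\cos\phi)|$. Therefore
$$\mathbb E\log|\Delta(\cos\phi)|\ge-\frac{T^2}2\log2+\frac T2\log\frac T\pi+\frac{3T}4.$$
Combining the three contributions, and using $\sqrt\pi\,e^{-1/4}>1.3$, we get
$$J(\lambda)\ge\big(\sqrt\pi\,e^{-1/4}\big)^T\Lambda\,e^{-Tng}\ge\sqrt T\,\Lambda\,e^{-Tng}. \tag{7}$$

**Upper bound on $J$.** Substituting $\theta_i=h(c-x_i)$ gives
$$J=h^{T(T-1)/2}\int_{[-1,1]^T}\frac{|\Delta(x)|}{\prod_i(c-x_i)}\,dx.$$
Consider the $T\times T$ matrix whose $i$th row is
$$\Big(\frac1{c-x_i},\ C_0(x_i),\ \dots,\ C_{T-2}(x_i)\Big).$$
Multiplying row $i$ by $c-x_i$ turns the columns into polynomials of degrees $0,\dots,T-1$. The absolute value of the determinant is therefore the integrand above, multiplied by the product of the leading coefficients of $C_0,\dots,C_{T-2}$. The leading coefficient of $C_k$ is at least $2^{k-1}$, so this product is at least $2^{(T-1)(T-4)/2}$.

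The function
$$r(x)=\frac{C_{T-1}(x)}{C_{T-1}(c)\,(c-x)}$$
differs from $1/(c-x)$ by a polynomial of degree at most $T-2$. We may therefore replace the first column by $(r(x_i))_i$ without changing the determinant. Since $\int_{-1}^1dx/(c-x)=\log\kappa$,
$$\int_{-1}^1|r(x)|\,dx\le\frac{\log\kappa}{\cosh((T-1)g)}\le2e^{-Tg}\cdot e^g\log\kappa\le2e^{-Tg}(4+\log\kappa).$$
The last step uses $e^g=\coth(\frac14\log\kappa)$ and $\coth s\le1+1/s$.

Now expand the determinant along its first column. By Hadamard's inequality, each of the $T$ minors has absolute value at most $T^{(T-1)/2}$. Hence
$$\begin{aligned}J&\le h^{T(T-1)/2}\,2^{-(T-1)(T-4)/2}\cdot T\cdot T^{(T-1)/2}\cdot2^{T-1}\cdot2e^{-Tg}(4+\log\kappa)\\&=\sqrt T\,\Lambda\,2^{7T/2}\big(1+\tfrac14\log\kappa\big).\end{aligned}$$
Dividing by (7) and using $2^{7/2}<12$ completes the proof. ∎

## 6 Matching Algorithms: Proof of Theorem 2.2 and Proposition 2.6

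Let $p(\lambda)=\prod_{i=1}^T(1-\lambda/\theta_i)$. Gradient descent from $x_0$ with step sizes $1/\theta_1,\dots,1/\theta_T$ makes $T$ queries and ends with error $p(A)(x_0-x_\star)$.

### 6.1 Proof of Theorem 2.2

**Iterating, then guessing.** Take $x_0=0$ and $p(\lambda)=C_T(u(\lambda))/\cosh(Tg)$. The final iterate is within $2e^{-Tg}=2\epsilon/\eta$ of $x_\star$. Output a uniform point of the ball of radius $2\epsilon/\eta+\epsilon$ around that iterate. This ball contains the $\epsilon$-ball around $x_\star$, so the success probability is $(\eta/(2+\eta))^d$.

**Guessing, then iterating.** Let $\rho=\eta^{1/3}$. Draw $x_0$ uniformly from the ball of radius $1+\rho$ around the origin, and independently draw $\phi$ uniformly from $(0,\pi)$. Use the polynomial
$$p_\phi(\lambda)=\frac{C_T(u(\lambda))-\cos\phi}{\cosh(Tg)-\cos\phi}.$$
It satisfies $p_\phi(0)=1$ and has $T$ roots in $[1,\kappa]$. The ellipsoid
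$$\big\{x_\star+v:\ v^\top\big(\epsilon^{-2}p_\phi(A)^2+\rho^{-2}I\big)v\le1\big\}$$
lies in the ball of radius $1+\rho$, and every starting point in it succeeds. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A$, comparing volumes gives
$$\mathbb P[\text{success}\mid\phi]\ge\Big(\frac\epsilon{1+\rho}\Big)^d\prod_{j=1}^d\big|p_\phi(\lambda_j)+\mathrm i\epsilon/\rho\big|^{-1}. \tag{8}$$

Put $\zeta=2\eta/\rho$, which is at least $(\cosh(Tg)+1)\epsilon/\rho$. Put $z_j=C_T(u(\lambda_j))+\mathrm i\zeta$. Then
$$\big|p_\phi(\lambda_j)+\mathrm i\epsilon/\rho\big|\le\frac{|z_j-\cos\phi|}{\cosh(Tg)-\cos\phi}.$$
The real part of $z_j$ lies in $[-1,1]$, so $\cosh G(z_j)\le1+\zeta$. Hence $G(z_j)\le\sqrt{2\zeta}=2\eta^{1/3}$, and (1) gives
$$\mathbb E_\phi\log\big|p_\phi(\lambda_j)+\mathrm i\epsilon/\rho\big|\le2\eta^{1/3}-Tg.$$
Average (8) over $\phi$ using Jensen's inequality, and use $1+\rho\le e^\rho$. The success probability is at least $\big(\epsilon\,e^{Tg}e^{-3\eta^{1/3}}\big)^d$ on every instance. ∎

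### 6.2 Proof of Proposition 2.6

Draw $x_0\sim\mathcal N(0,I/k)$. Let $p$ be the degree-$T$ Chebyshev polynomial of $[\tau,L]$, normalized by $p(0)=1$. Then $|p|\le1$ on $[0,L]$, and on $[\tau,L]$ we have
$$|p|\le2e^{-2T\sqrt{\tau/L}}\le\tfrac\epsilon4\sqrt{k/d}.$$
Let $\Pi$ project onto the span of $k$ eigenvectors with the smallest eigenvalues. The algorithm succeeds if both of the independent events
$$\|\Pi(x_0-x_\star)\|\le\epsilon/2,\qquad\|(I-\Pi)(x_0-x_\star)\|\le2\sqrt{d/k}$$
occur. The second has probability at least $1/2$ by Markov's inequality, since $\mathbb E\|x_0-x_\star\|^2\le2d/k$.

The first event asks $\Pi x_0$ to lie in a $k$-dimensional ball. That ball contains a cube of side $\epsilon/\sqrt k$, and its points have norm at most $3/2$. Its probability is therefore at least
$$(\epsilon/\sqrt k)^k\,(k/2\pi)^{k/2}\,e^{-9k/8}\ge(\epsilon/8)^k.\qquad∎$$

## References

- J. Altschuler and P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv preprint, 2024.
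- B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul and N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 2024.
- M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. *COLT*, 2026. arXiv:2602.04842.
- T. Driscoll, K.-C. Toh and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.
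- Z. Kalousek. Steepest descent method with random step lengths. *Foundations of Computational Mathematics*, 2017.
- R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv preprint, 2018.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- X. Sun, D. P. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. *ACM Transactions on Algorithms*, 2021.
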